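# ON THE CONDITION NUMBER NEEDED FOR PRESCRIBED CONVERGENCE OF RESTARTED GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full GMRES can generate any non-increasing convergence curve with a unitary matrix. This paper finds the counterpart of this fact for restarted GMRES. The matrices are complex, their order exceeds the number of prescribed iterations, and their spectrum is left free. Suppose that the last non-stagnating iteration of each cycle multiplies the residual norm by at most $c<1$. Every admissible curve with this property is generated by a matrix with condition number at most $10/\sqrt{1-c^2}$, whatever the restart length and the number of cycles. No bound below $(1+c)/\sqrt{1-c^2}$ is possible, and the earlier constructions need the square of this number in the worst case. If only the norms at the restarts of GMRES($m$) are prescribed, the $m$th root of the bound suffices. For fixed $m$, this is optimal up to a logarithmic factor even for long random curves with a slow, nearly constant rate.

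**Key words.** restarted GMRES, prescribed convergence, condition number, GMRES stagnation, Wielandt inequality

**AMS subject classifications.** 65F10, 65F35, 15A29

## 1. Introduction

Consider a linear system
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n,$$
with $A$ nonsingular. The GMRES method [14] minimizes the residual norm over the Krylov subspaces $\mathcal K_j(A,b)=\operatorname{span}\{b,\dots,A^{j-1}b\}$. To limit its cost, it is usually stopped after a cycle of $m$ iterations and started again from the current residual. This is GMRES($m$).

A standard way to test whether a property of $A$ governs convergence is to fix the property and ask which curves remain possible. For full GMRES, neither the spectrum [8], [1] nor the condition number $\kappa(A)=\|A\|\|A^{-1}\|$ excludes any non-increasing curve. Indeed, Greenbaum and Strakoš [9] showed that $A$ can be taken unitary.

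For GMRES($m$), Vecharynski and Langou [17] prescribed the spectrum together with the residual norms at the restarts. Duintjer Tebbens and Meurant [2], [3] prescribed the norms inside the cycles as well. They found a single obstruction: if a cycle ends with $j$ stagnating iterations, the next one begins with $j$ stagnating iterations. Soodhalter [15] simplified these results and extended them to block GMRES.

To our knowledge, no bound on $\kappa(A)$ has been given for these constructions. Singular values of the small Hessenberg matrices can be prescribed (see [2] and [4, Section 6.3]), but they bound $\kappa(A)$ only from below. Unitary matrices cannot suffice, since cycle-convergence is sublinear for normal matrices [16]. The freedom found in [2] might therefore require condition numbers that grow with the restart length or the number of cycles.

We show that it does not, and we determine how far the conditioning can be improved. Let the last non-stagnating iteration of each cycle multiply the residual norm by at most $c<1$, and put $s=\sqrt{1-c^2}$.

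- Every admissible curve of this kind is generated with $\kappa(A)\le 10/s$, by a complex matrix of any order larger than the number of iterations. No bound below $(1+c)/s$ holds (Theorem 3.6).
- The systems constructed in [2], [15], [17] belong to a class for which the best uniform bound is exactly $(1+c)/(1-c)=((1+c)/s)^2$. For each curve without stagnation at the ends of cycles, we compute the least condition number in this class (Section 4).
- If only the norms at the restarts are prescribed, then $\kappa(A)^m\le10/s$ suffices (Corollary 3.7). For fixed $m$ and small $s$, most long curves of nearly constant rate require this order, up to a factor $\log(1/s)$ (Theorem 2.3).

The rest of this section fixes notation. Section 2 gives the lower bounds and Section 3 the construction. Section 4 treats the earlier constructions and their relation with full GMRES, and Section 5 lists what remains open. Arithmetic is exact, the initial guess is zero, and $e_j$ is the $j$th unit vector.

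### 1.1. Notation and preliminaries

Iterations are numbered consecutively through the cycles, and $r_i$ is the residual after $i$ of them. A *curve* with $N$ cycles is a sequence $f_0\ge\dots\ge f_{Nm}>0$. A system *generates* it if $\|r_i\|=f_i$ for all $i$. Define $\theta_i\in[0,\pi/2]$ by
$$\cos\theta_i=f_i/f_{i-1}.$$
A curve is *admissible* if, whenever the last $j$ iterations of a cycle stagnate, so do the first $j$ iterations of the next cycle. The *closing factor* of a cycle is $\cos\theta_i$ at its last non-stagnating iteration. A cycle that stagnates completely has no closing factor.

Inner products are linear in the first argument, and $(\cdot,\cdot)$ is the Euclidean one. We write $\angle(x,y)\in[0,\pi/2]$ for the angle between the lines spanned by $x$ and $y$. We need a known form of Wielandt's inequality [11], whose short proof we include.

**Lemma 1.1.** *For nonzero $x,y$ we have $\tan\frac12\angle(Ax,Ay)\le\kappa(A)\tan\frac12\angle(x,y)$.*

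*Proof.* Let $t$ be the right-hand side. We may assume $t<1$, $\|x\|=\|y\|=1$ and $(x,y)\ge0$. Then $a=A(x+y)$ and $d=A(x-y)$ satisfy $\|d\|\le t\|a\|$. Hence
$$\cos\angle(a+d,a-d)\ge\frac{\|a\|^2-\|d\|^2}{\|a\|^2+\|d\|^2}\ge\frac{1-t^2}{1+t^2}.\qquad\square$$

## 2. Curves that are inadmissible for well-conditioned matrices

We begin with a quantitative form of the mirroring of stagnation. The case $\Theta=0$ below is [2, Theorem 2.6].

**Theorem 2.1.** *Let GMRES($m$) generate the curve $f$, let a restart follow iteration $i$, and let $\kappa=\kappa(A)$. Then*
$$\tan(\theta_{i+1}/2)\le\kappa\tan(\theta_i/2).\tag{2.1}$$
*If $1\le j\le m$, $\cos\Theta=f_i/f_{i-j}$ and $\cos\Theta'=f_{i+j}/f_i$, then*
$$\sin^2\Theta'\le\big((1+\kappa)^j-1\big)\sin\Theta.\tag{2.2}$$

*Proof.* Since $r_i\perp Ar_{i-1}$, we have $\sin\theta_{i+1}=\cos\angle(r_i,Ar_i)\le\sin\angle(Ar_{i-1},Ar_i)$. As $\angle(r_{i-1},r_i)=\theta_i$, Lemma 1.1 gives (2.1).

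For (2.2), scale $A$ so that $\|A^{-1}\|=1$, and put $u=r_i/f_i$. This vector has distance $\sin\Theta$ from the span of $r_{i-j}$, and $u\perp A^lr_{i-j}$ for $1\le l\le j$. Thus $|(A^lu,u)|\le\kappa^l\sin\Theta$ for these $l$.

Write $r_{i+j}=q(A)r_i$ with $q(0)=1$ and $\deg q\le j$. The zeros of $q$ have modulus at least one (cf. [10]). Indeed, if $q(z)=(1-z/\lambda)q_1(z)$ and $x=q_1(A)u$, then $(x-Ax/\lambda,Ax)=0$, so $|\lambda|\ge\|Ax\|/\|x\|\ge1$. The $l$th coefficient of $q$ therefore has modulus at most $\binom jl$. Now use $\sin^2\Theta'=(u-q(A)u,u)$. $\square$

Theorem 2.1 penalizes sudden acceleration. We next show that most slow curves need a large condition number even without such an acceleration. We first bound the polynomials used in a slow cycle.

**Lemma 2.2.** *Let $\|A^{-1}\|\le1$ and $\|u\|=1$. Suppose that $m$ iterations of GMRES started from $u$ leave a residual of norm at least $1/2$. Then every $g(z)=\sum_{i=1}^m\gamma_iz^i$ satisfies $\sum|\gamma_i|\le2^{m+1}\|g(A)u\|$.*

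*Proof.* For $0\le i<m$, let $\chi_i$ be a monic polynomial of degree $i$ minimizing $\|\chi_i(A^{-1})A^mu\|$. Put $\psi_i(z)=z^m\chi_i(1/z)$. The vectors $\psi_i(A)u$ are mutually orthogonal. Also $\psi_i=z^{m-i}q$ with $q(0)=1$ and $\deg q\le i$, so $\|\psi_i(A)u\|\ge\|q(A)u\|\ge1/2$.

The zeros of $\chi_i$ are Ritz values of $A^{-1}$ and lie in the closed unit disk. The moduli of the coefficients of $\psi_i$ thus sum to at most $2^i$. Finally, $g=\sum a_i\psi_i$ with $|a_i|\le2\|g(A)u\|$. $\square$

**Theorem 2.3.** *For each $m$ there are $\alpha,s_0>0$ with the following property. Let $0<s<s_0$, $\ell=\log(1/s)$ and $N\ge\ell^2/\alpha$. Let $S_1,\dots,S_N$ be independent and uniformly distributed in $[s,2s]$. With probability at least $1-s$, every system, of any order, on which GMRES($m$) gives*
$$\|r_{km}\|^2=(1-S_k^2)\|r_{(k-1)m}\|^2>0,\qquad k=1,\dots,N,\tag{2.3}$$
*satisfies $\kappa(A)^m>\alpha/(s\ell)$.*

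*Proof.* We show that well-conditioned systems generate too few curves. Throughout, $s$ is small and implied constants depend only on $m$. Put
$$L=17m+10,\quad \varepsilon=s^L,\quad D=\lceil2(L+2)\ell\rceil,\quad J=m(D+1)+1,\quad T=3LJ^2+1.$$
Then $T\le C\ell^2$ for some $C=C(m)\ge1$. Take $\alpha=1/(2^{m+2}C)$, so that $T\le N$. Define $\kappa$ by $\kappa^m=\alpha/(s\ell)$, and note that $1\le\kappa^m\le 1/s$.

Call a system *good* if $\|b\|=\|A^{-1}\|=1$, $\|A\|\le\kappa$, and the numbers $S_1,\dots,S_T$ defined by (2.3) lie in $[s,2s]$. It suffices to cover the vectors $(S_1,\dots,S_T)$ of all good systems by a set of probability at most $s$.

*Step 1: truncation.* For a polynomial $p=\sum p_iz^i$, let $\|p\|_*=\sum|p_i|\kappa^i$. This norm is submultiplicative. Let $1-g_k$ be the residual polynomial of cycle $k$ of a good system. By Lemma 2.2,
$$\|g_k\|_*\le\eta:=2^{m+2}s\kappa^m,\qquad T\eta\le\ell.$$
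For $k\le T$, the product $P=\prod_{l<k}(1-g_l)$ therefore has $\|P\|_*\le e^{T\eta}\le1/s$. Its part of degree greater than $mD$ has norm at most
$$\sum_{i>D}\binom Ti\eta^i\le2^{-D}e^{2T\eta}\le\varepsilon.$$

*Step 2: stability of one cycle.* The moments $\mu_{ij}=(A^ib,A^jb)/\kappa^{i+j}$ lie in the closed unit disk. Take two good systems whose moments with $i,j<J$ differ by at most $\varepsilon$. Suppose also that their polynomials $g_1,\dots,g_{k-1}$ differ by at most $\varepsilon$ in $\|\cdot\|_*$. Their products $P$ then differ by at most $T\varepsilon/s$.

Expand the numbers
$$\Gamma_{ij}=(A^iP(A)b,A^jP(A)b),\qquad 0\le i,j\le m,$$
in terms of the moments. By Step 1, their values for the two systems differ by at most $\kappa^{2m}(2T+5)\varepsilon s^{-2}\le\varepsilon s^{-5}$.

The coefficients $\gamma_i$ of $g_k$ are $O(s)$ and satisfy
$$\sum_{i=1}^m\gamma_i\Gamma_{ij}=\Gamma_{0j}\quad(1\le j\le m),\qquad S_k^2\,\Gamma_{00}=\sum_{i=1}^m\gamma_i\Gamma_{i0}.$$
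Here $\Gamma_{00}\ge(1-4s^2)^T\ge1/2$ and $|\Gamma_{i0}|\le1/s$. By Lemma 2.2, the eigenvalues of $(\Gamma_{ij})_{i,j\ge1}$ are at least $2^{-2m-3}$. So the $\gamma_i$ of the two systems differ by $O(\varepsilon s^{-5})$, and the values $S_k^2$ by $O(\varepsilon s^{-6})$. Consequently both $g_k$, in $\|\cdot\|_*$, and $S_k$ differ by at most $\varepsilon s^{-8}$.

*Step 3: counting.* Split the unit disk into at most $\varepsilon^{-3}$ pieces of diameter at most $\varepsilon$. Split the space of vectors $(\gamma_i\kappa^i)\in\mathbb R^{2m}$ into cubes of side $\varepsilon/(2m)$. The *type* of a good system records the pieces containing its $J^2$ moments and the cubes containing $g_1,\dots,g_T$.

Once the pieces and the first $k-1$ cubes are fixed, Step 2 leaves at most $s^{-17m}$ choices for the $k$th cube. Within one type, each $S_k$ lies in an interval of length $\varepsilon s^{-8}$. The resulting boxes have total probability at most
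$$\varepsilon^{-3J^2}s^{-17mT}(\varepsilon s^{-9})^T=s^{T-3LJ^2}=s.\qquad\square$$

## 3. Generating prescribed curves with a small condition number

Fix $0<c<1$ and $s=\sqrt{1-c^2}$. It is convenient to allow cycles of different lengths and to end at the exact solution. A *terminating curve* consists of integers $0=n_0<n_1<\dots<n_N=n$ and numbers
$$f_0\ge\dots\ge f_{n-1}>f_n=0,\qquad \cos\theta_{n_k}\le c\quad(1\le k\le N).\tag{3.1}$$
Cycle $k$ comprises the iterations $n_{k-1}+1,\dots,n_k$. The first lemma shows that this setting also covers stagnation at the ends of cycles.

**Lemma 3.1.** *Let $f$ be an admissible curve for GMRES($m$) with $N$ cycles and closing factors at most $c$. There is a terminating curve with at most $Nm+1$ iterations such that every system generating it also generates $f$ under GMRES($m$).*

*Proof.* Let $N'$ be the last cycle that makes progress, or $N'=1$ if there is none. By admissibility, all earlier cycles make progress. Delete the trailing stagnating iterations, $j_k$ in number, from each cycle $k<N'$. Merge cycles $N',\dots,N$ into one, and append to it an iteration with residual zero. The result satisfies (3.1).

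Take a system generating the new curve, and let cycle $k<N'$ lead from $r$ to $r'=q(A)r$. Then $q$ has degree exactly $m-j_k$. The next cycle still begins with $j_k$ stagnating iterations. Thus $r'$ is orthogonal to
$$A\mathcal K_{m-j_k}(A,r)+A\mathcal K_{j_k}(A,r')=A\mathcal K_m(A,r),$$
where the equality is division by $q$ with remainder. So a cycle of length $m$ stagnates in its last $j_k$ iterations and also ends with $r'$.

Finally, let $r$ start the merged cycle and let $r'$ be its residual after $m$ iterations. If $N>N'$, then $r'\perp A\mathcal K_{2m}(A,r)\supseteq A\mathcal K_m(A,r')$. All later cycles of GMRES($m$) therefore stagnate. $\square$

Now fix a terminating curve. We use the residual coordinates of [8]. In $\mathbb C^n$, put
$$r_i=\sum_{j>i}f_{j-1}\sin\theta_j\,e_j,\qquad u_i=r_i/f_i\quad(i<n).$$
For $1\le i<n$ let $t_i=\cos\theta_i\,e_i-\sin\theta_i\,u_i$. Then
$$u_{i-1}=\sin\theta_i\,e_i+\cos\theta_i\,u_i,\qquad u_i=\cos\theta_i\,u_{i-1}-\sin\theta_i\,t_i,\tag{3.2}$$
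and $\{u_{i-1},t_i\}$ and $\{e_i,u_i\}$ are orthonormal bases of the same plane.

Let $v_{i+1}=u_i$ if $i\in\{n_0,\dots,n_{N-1}\}$, and $v_{i+1}=t_i$ otherwise. For $a=n_{k-1}\le i<n_k$, induction shows that
$$v_{a+1},\dots,v_{i+1}\ \text{ is an orthonormal basis of }\ \operatorname{span}\{e_{a+1},\dots,e_i,u_i\}.\tag{3.3}$$
Let $W_k$ and $K_k$ be the spans of the $e_i$ and the $v_i$, respectively, with $i$ in cycle $k$. Put
$$p_k=u_{n_{k-1}},\quad p_{N+1}=0,\quad V_k=W_k\oplus\operatorname{span}\{p_{k+1}\},\quad E_k=W_k\oplus\dots\oplus W_N.$$
For $k<N$, the space $K_k$ is the hyperplane of $V_k$ with normal $t_{n_k}$, while $K_N=W_N$. Since $\sin\theta_{n_k}>0$, we have $E_k=K_k\oplus\dots\oplus K_N$. Moreover,
$$p_k=S_kd_k+C_kp_{k+1},\qquad C_k=f_{n_k}/f_{n_{k-1}},\qquad S_k=\sqrt{1-C_k^2}\ge s,\tag{3.4}$$
with a unit vector $d_k\in W_k$.

**Lemma 3.2.** *Let $a=n_{k-1}$, and let the nonsingular matrix $A$ satisfy*
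$$A\operatorname{span}\{v_{a+1},\dots,v_i\}=\operatorname{span}\{e_{a+1},\dots,e_i\},\qquad a<i\le n_k.\tag{3.5}$$
*In any inner product that is Euclidean on $V_k$, GMRES started from $r_a$ produces $r_{a+1},\dots,r_{n_k}$, with norms $f_{a+1},\dots,f_{n_k}$.*

*Proof.* By (3.3), (3.5) and induction, $\mathcal K_{i-a}(A,r_a)=\operatorname{span}\{v_{a+1},\dots,v_i\}$. Its image under $A$ contains $r_a-r_i$ and is orthogonal to $r_i$ within $V_k$. $\square$

The Euclidean inner product already gives a first bound, which is good for small $c$.

**Lemma 3.3.** *The matrix $B=[v_1,\dots,v_n]$ has $\kappa(B)\le M:=(1+c)/(1-c)$.*

*Proof.* For $x\in\mathbb C^n$, let $\xi_i=(x,u_i)$, $\tau_i=(x,t_i)$ and $\eta_i=(x,v_{i+1})$. Then
$$\|x\|^2=|\xi_0|^2+\sum_{i=1}^{n-1}|\tau_i|^2,\qquad\|B^*x\|^2=|\xi_0|^2+\sum_{i=1}^{n-1}|\eta_i|^2.$$
Put $\nu=c/(1-c)$, so that $M=1+2\nu$, and let $\Delta_i=\nu(|\xi_i|^2-|\xi_{i-1}|^2)$. We claim that
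$$|\eta_i|^2+\Delta_i\le M|\tau_i|^2,\qquad|\tau_i|^2+\Delta_i\le M|\eta_i|^2.$$
By (3.2), $\xi_i=\cos\theta_i\,\xi_{i-1}-\sin\theta_i\,\tau_i$. Away from a restart, $\eta_i=\tau_i$ and $\Delta_i\le\nu|\tau_i|^2$, so both claims hold. At a restart, $\eta_i=\xi_i$ and $\cos\theta_i\le c$. The two claims then follow from the Cauchy–Schwarz inequality and, respectively,
$$\frac{\cos^2\theta_i}{\nu}+\frac{\sin^2\theta_i}{M}\le\frac1{1+\nu},\qquad\frac{\cos^2\theta_i}{\nu}+\frac1{1+\nu}\le\sin^2\theta_i.$$
Summing and using $\sum\Delta_i\ge-\nu|\xi_0|^2$ gives $M^{-1}\|x\|^2\le\|B^*x\|^2\le M\|x\|^2$. $\square$

When convergence is slow, many of the vectors $p_k$ are nearly parallel, while their images under $A$ are orthogonal. This is what makes $M$ large. To gain a square root, we change the angles between different cycles and keep the geometry inside each cycle. Equivalently, we choose a new inner product, a device used for full GMRES in [12].

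Let $\beta=1/\sqrt5$, and let $U_k:W_k\to K_k$ be the isometry $e_i\mapsto v_i$. For numbers $\omega_k$ of modulus one, define
$$B|_{W_k}=\beta\omega_kU_k,\qquad A=B^{-1}.$$
Then $BE_k=E_k$, and (3.5) holds in every cycle. To an inner product $\langle\cdot,\cdot\rangle$ we attach the Hermitian form
$$[x,y]=\tfrac54\big(\langle x,y\rangle-\langle Bx,By\rangle\big),\qquad|x|^2=[x,x].\tag{3.6}$$
This is the relation underlying Rota's model for contractions [13]. If $[\cdot,\cdot]$ is positive definite, then $B$ is a contraction for $\langle\cdot,\cdot\rangle$. In the next two lemmas, $\|\cdot\|$ denotes the norm of $\langle\cdot,\cdot\rangle$.

**Lemma 3.4.** *The numbers $\omega_k$ and the inner product $\langle\cdot,\cdot\rangle$ can be chosen so that:*

(a) *$\langle\cdot,\cdot\rangle$ is Euclidean on each $V_k$.*

(b) *$\|Bp_k\|=\beta$, and hence $|p_k|=1$, for $1\le k\le N$.*

(c) *For $k<N$ there is a linear functional $\lambda_k$ on $W_k$ such that, for $w\in W_k$ and $x\in E_{k+1}$,*
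$$|\langle w,x\rangle|\le\tfrac12\|w\|\|x\|,\qquad[w,x]=\lambda_k(w)[p_{k+1},x],\qquad|\lambda_k(w)|\le\tfrac14\|w\|.$$

(d) *$[\cdot,\cdot]$ is positive definite.*

*Proof.* We work backwards through $E_N\subset\dots\subset E_1$. On $E_N$, take the Euclidean inner product and $\omega_N=1$. There the two forms coincide.

Suppose the construction is complete on $E=E_{k+1}$, and write $p=p_{k+1}$. Define $F:E\to E$ by
$$\langle Fx,y\rangle=\langle x,By\rangle-\langle x,Bp\rangle[p,y].$$
Since $[p,p]=1$, the range of $F$ lies in $E^0=\{y\in E:\langle y,p\rangle=0\}$. From $\|y\|^2=\|By\|^2+\frac45|y|^2$ we obtain
$$|\langle Fx,y\rangle|\le\|x\|\big(\|By\|+\beta|y|\big)\le\tfrac{\sqrt5}2\|x\|\|y\|.$$
Thus $\beta\|F\|\le1/2$.

Give $V_k$ its Euclidean norm. For a linear map $X:W_k\to E^0$, let $\widehat X:V_k\to E$ be its linear extension with $\widehat Xp=p$. Then $\|\widehat X\|=\max(1,\|X\|)$. Consider the equation
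$$X=\beta\omega F\widehat XU_k.\tag{3.7}$$
Its right-hand side is affine in $X$, with Lipschitz constant at most $|\omega|/2$. For $|\omega|<2$ it has a unique solution $X_\omega$, given by a Neumann series and hence analytic in $\omega$. For $|\omega|=1$, the right-hand side maps the unit ball into the ball of radius $1/2$, so $\|X_\omega\|\le1/2$.

The analytic function
$$h(\omega)=\beta\omega\langle\widehat X_\omega U_kd_k,Bp\rangle$$
vanishes at zero, so $\operatorname{Re}h$ has mean zero on the unit circle. Choose $\omega_k$ on that circle with $\operatorname{Re}h(\omega_k)=0$, and let $X=X_{\omega_k}$. Extend the inner product to $E_k=W_k\oplus E$ by
$$\langle w+x,w'+x'\rangle=(w,w')+\langle Xw,x'\rangle+\langle x,Xw'\rangle+\langle x,x'\rangle.$$
Since $\|X\|\le1/2$, this form is positive definite and the first inequality in (c) holds. Since $XW_k\subseteq E^0$, (a) holds. Also $\langle v,x\rangle=\langle\widehat Xv,x\rangle$ for $v\in V_k$ and $x\in E$.

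In particular $\langle Bd_k,Bp\rangle=h(\omega_k)$. So (3.4) gives $\|Bp_k\|^2=\beta^2(S_k^2+C_k^2)$, which is (b).

For $w\in W_k$ and $x\in E$, equation (3.7) gives
$$\langle w,x\rangle=\langle F\widehat XBw,x\rangle=\langle Bw,Bx\rangle-\langle Bw,Bp\rangle[p,x].$$
This proves the rest of (c), with $\lambda_k(w)=-\frac54\langle Bw,Bp\rangle$.

Finally, $|w|=\|w\|$ for $w\in W_k$. By (c), the vector $w-\lambda_k(w)p$ is $[\cdot,\cdot]$-orthogonal to $E$, and
$$|w-\lambda_k(w)p|^2=\|w\|^2-|\lambda_k(w)|^2\ge\tfrac{15}{16}\|w\|^2.\tag{3.8}$$
This proves (d) on $E_k$. $\square$

It remains to show that the norm of $A$ does not accumulate over the cycles.

**Lemma 3.5.** *In the inner product of Lemma 3.4, $\|A^{-1}\|\le1$ and $\|A\|\le10/s$.*

*Proof.* The first bound follows from (d). For the second we work with $[\cdot,\cdot]$, and orthogonality refers to this form. Put
$$Z_k=\{w-\lambda_k(w)p_{k+1}:w\in W_k\}\quad(k<N),\qquad Z_N=W_N.$$
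Then $E_k=Z_k\oplus E_{k+1}$ and $V_k=Z_k\oplus\operatorname{span}\{p_{k+1}\}$ are orthogonal decompositions.

*Step 1: an inequality of Hardy type.* By (3.4) and (3.8), for $j<N$ we have $p_j=\sigma_jh_j+\zeta_jp_{j+1}$, where
$$h_j\in Z_j,\qquad|h_j|=1,\qquad\sigma_j\ge\tfrac{\sqrt{15}}4S_j,\qquad\sigma_j^2+|\zeta_j|^2=1.$$
Hence $[p_i,p_j]=\zeta_i\cdots\zeta_{j-1}$ for $i\le j$. It follows that $g_j=(p_{j+1}-\bar\zeta_jp_j)/\sigma_j$ is a unit vector orthogonal to $p_1,\dots,p_j$. Both $(g_j)$ and $(h_j)$ are therefore orthonormal families. Since $\sigma_jp_{j+1}=g_j+\bar\zeta_jh_j$, all scalars $a_j$ satisfy
$$\Big|\sum_{j<N}a_j\sigma_jp_{j+1}\Big|\le2\Big(\sum_j|a_j|^2\Big)^{1/2}.\tag{3.9}$$

*Step 2: the image of one block.* Let $x_k\in Z_k$ and put $L_k=\sqrt5\,\|x_k\|/s$. By (a), (c) and (3.8), $\|x_k\|^2\le\frac{17}{15}|x_k|^2$.

For $k<N$, the vector $p_{k+1}$ makes the Euclidean angle $\theta_{n_k}$ with the hyperplane $K_k$ of $V_k$. Hence $x_k=y+\tau p_{k+1}$ with $y\in K_k$ and $\|y\|,|\tau|\le\|x_k\|/s$. As $p_{k+1}\in K_{k+1}$, we get
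$$Ax_k=w'+w'',\qquad w'\in W_k,\quad w''\in W_{k+1},\quad\|w'\|,\|w''\|\le L_k.$$
For $k=N$ the same holds with $w''=0$.

The component of $Ax_k$ in $Z_k$ has $|\cdot|$-norm at most $L_k$. For $k<N$ the remainder is $w''+\lambda_k(w')p_{k+1}\in V_{k+1}$. So the component in $Z_{k+1}$ has $|\cdot|$-norm at most $\frac54L_k$.

For $k\le N-2$ there is one further component, $\mu_kp_{k+2}$. By (3.6) and (a),
$$\mu_k=[Ax_k,p_{k+2}]=\tfrac54\Big(\langle w',\,p_{k+2}-C_{k+1}p_{k+1}\rangle-\langle x_k,Bp_{k+2}\rangle\Big).$$
Here $\|p_{k+2}-C_{k+1}p_{k+1}\|=S_{k+1}$. Using (b), (c) and $s\le S_{k+1}$, we find
$$|\mu_k|\le\tfrac54\big(\tfrac12+\tfrac15\big)S_{k+1}L_k=\tfrac78S_{k+1}L_k.$$

*Step 3: summation.* Let $x=\sum x_k$ with $x_k\in Z_k$. Sum the first two kinds of components by orthogonality and the third by (3.9). This gives
$$|Ax|\le\Big(1+\frac54+\frac7{\sqrt{15}}\Big)\Big(\sum_kL_k^2\Big)^{1/2}\le\Big(\frac94+\frac7{\sqrt{15}}\Big)\sqrt{\frac{17}3}\,\frac{|x|}s\le\frac{9.7}s|x|.$$
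By (3.6), $\|Ax\|^2=\|x\|^2+\frac45|Ax|^2$ and $\frac45|x|^2\le\|x\|^2$. Therefore $\|A\|^2\le1+9.7^2/s^2\le100/s^2$. $\square$

We can now state the main result.

**Theorem 3.6.** *Let $0<c<1$, and let $f$ be an admissible curve for GMRES($m$) with $N$ cycles and closing factors at most $c$. For every $n>Nm$ and every $b\in\mathbb C^n$ with $\|b\|=f_0$, some $A\in\mathbb C^{n\times n}$ generates $f$ and satisfies*
$$\kappa(A)\le\min\Big\{\frac{10}{\sqrt{1-c^2}},\ \frac{1+c}{1-c}\Big\}.$$
*Conversely, let $m\ge1$ and $\kappa_0<(1+c)/\sqrt{1-c^2}$. There is a strictly decreasing curve with two cycles and closing factors at most $c$ that no matrix with $\kappa(A)\le\kappa_0$ generates, whatever its order.*

*Proof.* Pass to a terminating curve by Lemma 3.1. Apply Lemma 3.2 with Lemma 3.3, or with Lemmas 3.4 and 3.5. In the latter case, write the system in a basis orthonormal for $\langle\cdot,\cdot\rangle$. A direct sum with $\|A\|I$ raises the order to $n$, and a unitary similarity produces the given $b$.

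For the converse, take $\cos\theta_i=c$ for $i\ne m+1$, and let $\theta_{m+1}\to\pi/2$. The lower bound from (2.1) tends to $\cot(\theta_m/2)=(1+c)/\sqrt{1-c^2}$. $\square$

The upper and lower bounds differ by a factor less than $5.2$ for all $c$ and $m$. In the setting of [17], where the iterations inside the cycles are free, much less is needed.

**Corollary 3.7.** *Let $F_0,\dots,F_N>0$ satisfy $F_k\le cF_{k-1}$, and let $s=\sqrt{1-c^2}$. There is a complex system of order $m(N+1)$ on which GMRES($m$) gives $\|r_{km}\|=F_k$ for all $k$, with $\kappa(A)\le(10/s)^{1/m}$. This bound cannot be replaced by a number below $\max\{1,s^{-1/m}-1\}$.*

*Proof.* Take the system $(A_1,b_1)$ of order $N+1$ that Theorem 3.6 provides for GMRES(1). Let $A_1=QH$ be its polar decomposition. On $m$ copies of $\mathbb C^{N+1}$, let $A$ map copy $j$ to copy $j+1$ by $H^{1/m}$ for $j<m$, and copy $m$ to copy $1$ by $QH^{1/m}$. Then $\kappa(A)=\kappa(A_1)^{1/m}$.

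For $r$ in the first copy, the vectors $Ar,\dots,A^{m-1}r$ lie in the other copies, and $A^mr=A_1r$. With $b_1$ placed in the first copy, each cycle is thus one step of GMRES(1) for $A_1$. The last claim follows from (2.2) with $j=m$, $\sin\Theta=s$ and $\Theta'\to\pi/2$. $\square$

For the random curves of Theorem 2.3, the infimum of $\kappa(A)^m$ therefore lies between $\alpha/(s\log(1/s))$ and $10/s$, with probability at least $1-s$.

## 4. Orthogonal cycles and full GMRES

In this section a curve has $N\ge2$ cycles of length $m$, none of which ends with stagnation. A system generating it has *orthogonal cycles* if the spaces $A\mathcal K_m(A,r_{(k-1)m})$, $k=1,\dots,N$, are mutually orthogonal.

**Lemma 4.1.** *A system has orthogonal cycles in each of the following cases.*

(i) *In every cycle, all Arnoldi vectors but the first are orthogonal to the Arnoldi vectors of the earlier cycles.*

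(ii) *The curve is strictly decreasing and is also generated by full GMRES on the same system.*

*Proof.* (i) Let $W$ be the space belonging to cycle $j$. It lies in the span of the Arnoldi vectors of that cycle and is orthogonal to $r_{jm}$. The first Arnoldi vector of each cycle is a combination of those of the preceding cycle. By induction, all Arnoldi vectors of the cycles after $j$ are orthogonal to $W$.

(ii) The minimal residual is unique, so both methods have the same residuals. The differences $r_{i-1}-r_i$ are then nonzero and mutually orthogonal. Those belonging to cycle $k$ span $A\mathcal K_m(A,r_{(k-1)m})$. $\square$

Condition (i) is the choice made in [2, (3.1) and Theorem 3.1], in [15, Theorem 3.6] and in the basis construction of [17]. The following lower bounds therefore apply to those systems, however their Ritz values and spectra are chosen.

Append $f_{Nm+1}=0$ to the curve as a cycle of length one, and form the spaces $K_k\subset\mathbb C^{Nm+1}$ of Section 3. Let $K_{\rm odd}$ and $K_{\rm even}$ be their sums over odd and even $k\le N$. Let $\varphi(f)>0$ be the smallest angle between these two subspaces. It depends only on the curve.

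**Theorem 4.2.** *The least condition number of a system with orthogonal cycles that generates $f$ is $\cot(\varphi(f)/2)$.*

*Proof.* Take such a system. In each cycle, choose a nested orthonormal basis $w_i$ of the spaces $A\mathcal K_j(A,r_{(k-1)m})$, with phases such that $r_{i-1}-r_i=f_{i-1}\sin\theta_i\,w_i$. The vectors $w_1,\dots,w_{Nm},r_{Nm}/f_{Nm}$ are orthonormal. Identifying them with $e_1,\dots,e_{Nm+1}$ identifies the Krylov space of cycle $k$ with $K_k$, by (3.3). Since $AK_{\rm odd}\perp AK_{\rm even}$, Lemma 1.1 gives $\kappa(A)\ge\cot(\varphi/2)$.

To attain the bound we use the block scaling that is optimal for two-cyclic matrices [7], [5]. Let $K=K_{\rm odd}\oplus K_{\rm even}$. Let $A_k:K\to W_k$ send $v_i$ to $e_i$ for $i$ in cycle $k$, and the other $v_i$ to zero. Choose an upper triangular $R_k$ with $R_kA_kA_k^*R_k^*=I$, and put $A=\sum_kR_kA_k$ on $K$. Then (3.5) holds for $k\le N$. Moreover, $A^*A$ is the sum of the orthogonal projectors onto the spaces
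$$D_k=K\ominus\sum_{j\ne k,\ j\le N}K_j.$$

Use coordinates in the orthonormal basis $e_1,\dots,e_{Nm-1},u_{Nm-1}$ of $K$. The space $D_1$ consists of the vectors supported in positions $1,\dots,m$. For $k\ge2$, the space $D_k$ consists of the vectors supported in positions $(k-1)m,\dots,km$ that are orthogonal to $r_0$. Indeed, these vectors are orthogonal to the other $K_j$ by (3.3), and they form a space of dimension $m$.

Thus $D_j\perp D_k$ for $|j-k|\ge2$. Counting dimensions, the odd $D_k$ sum to $K\ominus K_{\rm even}$ and the even ones to $K\ominus K_{\rm odd}$. Hence
$$A^*A=2I-\Pi_{\rm odd}-\Pi_{\rm even}\quad\text{on }K,$$
where $\Pi_{\rm odd}$ and $\Pi_{\rm even}$ are the orthogonal projectors onto $K_{\rm odd}$ and $K_{\rm even}$.

We have $\Pi_{\rm odd}+\Pi_{\rm even}=YY^*$, where $Y:K_{\rm odd}\times K_{\rm even}\to K$ is the bijection $(x,y)\mapsto x+y$. Its squared singular values lie in $[1-\cos\varphi,1+\cos\varphi]$. So do the eigenvalues of $A^*A$. Extend $A$ by mapping a unit normal of $K$ to $e_{Nm+1}$. Then $\kappa(A)\le\cot(\varphi/2)$, and by Lemma 3.2 the system $(A,r_0)$ generates $f$ with orthogonal cycles. $\square$

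The size of this angle is limited by a Hermitian iteration contained in every such system.

**Theorem 4.3.** *Let a system have $N$ orthogonal cycles, none ending with stagnation, and let $\rho=(\kappa(A)-1)/(\kappa(A)+1)$. Then*
$$\|r_{km}\|\le\frac{2\rho^k}{1+\rho^{2k}}\|b\|,\qquad1\le k<N.$$

*Proof.* Put $y_k=r_{km}$. Let $G$ be the compression of $A^*A$ to $\operatorname{span}\{y_0,\dots,y_{N-1}\}$. It is positive definite, with condition number at most $\kappa(A)^2$. The vectors $z_k=y_{k-1}-y_k$ for $1\le k<N$, together with $z_N=y_{N-1}$, form an orthogonal basis of this space.

Orthogonality of the cycles gives $(Gy_i,y_j)=(Ay_i,Ay_j)=0$ for $i\ne j$. Hence $Gy_i\in\operatorname{span}\{z_1,\dots,z_{i+1}\}$. By induction, for $k<N$,
$$\mathcal K_k(G,b)=\operatorname{span}\{y_0,\dots,y_{k-1}\},\qquad G\mathcal K_k(G,b)=\operatorname{span}\{z_1,\dots,z_k\}.$$
So $y_k$ is the $k$th residual of full GMRES for $(G,b)$. The classical Chebyshev bound for $G$ is the claim. $\square$

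No definiteness of $A$ is assumed here. In [2], the agreement of full and restarted GMRES is linked to normality through the Faber–Manteuffel theorem [6]. That theorem requires a short recurrence for all initial vectors. For the single vector $b$, the structure found above is that of the Hermitian matrix $G$.

**Corollary 4.4.** *Fix $m$ and $0<c<1$. The supremum of $\cot(\varphi(f)/2)$ over the curves of this section with closing factors at most $c$ equals $(1+c)/(1-c)$.*

*Proof.* The system of Lemma 3.3 has orthogonal cycles, which gives the upper bound. For the lower bound, let every cycle stagnate for $m-1$ iterations and then multiply the residual norm by $c$. Theorem 4.3 gives $\rho\ge2^{-1/(N-1)}c$. Let $N\to\infty$. $\square$

As an illustration, take $c=1-10^{-6}$. With orthogonal cycles, some curves require a condition number of about $2\cdot10^6$. Theorem 3.6 generates all of them with $\kappa(A)<7100$, and no uniform bound below $1414$ is possible. If $m=30$ and only the norms at the restarts are prescribed, $\kappa(A)<1.35$ suffices.

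## 5. Conclusion

For complex matrices of order larger than the number of iterations, the condition number needed to generate all admissible curves with closing factors at most $c$ is of order $(1-c)^{-1/2}$. The constants are independent of the restart length and of the number of cycles. The earlier constructions need order $(1-c)^{-1}$, because orthogonal cycles force convergence at the Chebyshev rate of the normal equations. For cycle-convergence alone, the order is $(1-c)^{-1/(2m)}$. With long cycles, nearly unitary matrices thus generate every cycle-convergence curve with reduction factors at most $c$, although unitary matrices generate only sublinear ones.

Several questions remain open. We have not found the best constant in Theorem 3.6, nor decided whether the logarithm in Theorem 2.3 is necessary. The phases $\omega_k$ make the construction complex, and for real matrices we have proved only the bound of Lemma 3.3. Finally, we have left the eigenvalues and Ritz values free, and we do not know the optimal condition number when they are prescribed as well.
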